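# Minimax Rates and Sharp Recovery Thresholds for Multi-relational Network Autoregression with Latent Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series indexed by several networks records every node many times in each period. The existing theory of the group tensor network autoregression (GTNAR) model does not use this replication. For $q\ge2$ networks with about $n$ nodes each, observed over $T$ periods, it bounds the squared estimation error by $(\log n)^2/T$ and leaves the minimax rate open. We show that the same least squares estimator has error of order at most $n^{1-q}/T+e^{-cT}$, and that both terms are unavoidable up to the value of $c$. We also determine the threshold for recovering all group memberships, with its exact constant under Gaussian noise. For two networks, a polynomial-time procedure attains this threshold when $T\gg\log n$. Finally, for sparse networks and bounded continuous covariates, we find the critical group separation down to $T=2$. It has order $n^{1-q}(n^{2/T}-1)$. Thus, with two networks and fixed group parameters, three periods suffice for exact recovery and oracle inference, while two do not suffice for exact recovery.

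## 1 Introduction

Many outcomes are indexed by more than one population, and each population may carry its own network. Review counts indexed by users and districts are one example. Network autoregression (Zhu et al., 2017) describes spillovers along a single network, and latent groups give a parsimonious account of heterogeneity among its nodes (Bonhomme and Manresa, 2015; Zhu et al., 2025). Ren et al. (2026), hereafter RZXM, combine these ideas in the GTNAR model, in which every mode of a tensor-valued series has its own network and its own unknown partition.

Let $N$ be the number of tensor entries and $n$ the size of the largest network. The central theorem of RZXM bounds the average squared error of least squares by $O_p\{(\log N)^2/T\}$. Their results on group numbers, memberships and inference build on this bound, and require a squared group separation $c_{\rm gap}\gg(\log N)^2/T$. These guarantees deteriorate as the networks grow, although each node appears in at least $N/n$ series. RZXM close by asking for the minimax rate.

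This article makes four contributions. First, we answer that question: the minimax rate is $n/(NT)$ once $T\ge C\log n$, and consistency needs only $T\to\infty$. Second, we reduce the separation needed for exact recovery to the optimal order $n\log n/(NT)$ and identify the sharp constant. Third, under additional conditions on the networks and covariates, we obtain the critical separation for short panels, including fixed $T$. Lastly, for $q=2$ we attain the sharp threshold in polynomial time.

Section 2 describes the model and related work, and Section 3 defines the estimators. Section 4 contains the main results. Section 5 treats short panels and computation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Group Tensor-valued Network Autoregression

### 2.1 Notations

There are $q\ge2$ networks of sizes $N_l\ge2$. Put
$$N=\prod_lN_l,\qquad N_{-l}=N/N_l,\qquad n=\max_lN_l,\qquad n_0=\min_lN_l .$$
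A *cell* is an index $\mathbf i=(i_1,\dots,i_q)$. The *slice* of node $(l,i)$ consists of the $N_{-l}$ cells with $i_l=i$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\Phi$ for the standard normal distribution function.

As in RZXM, $q$ and the covariate dimensions $p_l\ge1$ are fixed, and all group numbers are at most a constant $\bar G$. Positive constants $c,C$ may change from line to line. They depend only on these quantities and on the constants in the assumptions, never on $N_l$, $T$ or $c_{\rm gap}$.

### 2.2 The Model

Let $W^{(l)}$ be the row-normalized adjacency matrix of network $l$, which has no loops. Let $\mathbb W_l$ be the $N\times N$ matrix that applies $W^{(l)}$ along mode $l$. Node $(l,i)$ has label $g_{li}\in\{1,\dots,G_l\}$ and covariates $x_{lit}\in\mathbb R^{p_l}$. With $y_t=(Y_{\mathbf i,t})_{\mathbf i}$ and $y_0=0$, the model for $1\le t\le T$ is
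$$Y_{\mathbf i,t}=\sum_l\lambda^{(l)}_{g_{li_l}}(\mathbb W_ly_{t-1})_{\mathbf i}+\alpha_{g_{1i_1}\cdots g_{qi_q}}Y_{\mathbf i,t-1}+\sum_lx_{li_lt}^\top\zeta^{(l)}_{g_{li_l}}+\varepsilon_{\mathbf i,t}.\tag{1}$$

Set $\theta^{(l)}_g=(\lambda^{(l)}_g,\zeta_g^{(l)})$. Collect all group parameters in $\xi$ and all labels in $\mathcal G$. Then (1) reads $Y_{\mathbf i,t}=Z_{\mathbf i,t}^\top\Theta_{\mathbf i}+\varepsilon_{\mathbf i,t}$, where $Z_{\mathbf i,t}$ lists the regressors and the coefficient array $\Theta=\Theta(\xi,\mathcal G)$ is linear in $\xi$. True values carry the index $0$, and $B$ is the true $N\times N$ transition matrix. The pseudo distance of RZXM is
$$d(\Theta,\Theta^0)=N^{-1}\|\Theta-\Theta^0\|_F^2 .$$

### 2.3 Comparisons with Existing Literature

**The GTNAR model.** The guarantees in Section 4 of RZXM are the best we know of for model (1). When all $N_l\asymp n$, they compare with ours as follows.

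| | RZXM | This article |
|---|---|---|
| Error $d$ | $(\log n)^2/T$ | $n^{1-q}/T+e^{-cT}$ |
| Separation for exact recovery | $\gg(\log n)^2/T$ | $Cn^{1-q}(\log n)/T$, if $T\ge C\log n$ |
| Periods needed at fixed separation | $\gg(\log n)^2$ | $C\log n$, or $3$ under Assumption 5 |

**Grouped time series.** Zhu et al. (2025) and Andreou et al. (2027) study group recovery on a single network, where a node contributes one series. Chen et al. (2026) recover row and column groups in a matrix factor model. There the groups are defined by loadings rather than regression coefficients.

**Block models.** Rates of the form $n/N$ are known for block-structured mean arrays in independent noise (Gao et al., 2016; Wang and Zeng, 2019), and Han et al. (2022) study exact clustering in that setting. The constant $8$ below is familiar from Gaussian mixtures (Lu and Zhou, 2016). From this literature we borrow the union bound over partitions and the counting of partitions by their number of errors (Zhang and Zhou, 2016). Its theorems do not cover (1), where the regressors depend on past noise through the networks and each covariate is shared by an entire slice. This sharing produces the factor $n^{2/T}$ in Section 5.1.

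## 3 Model Estimation

For given group numbers $G=(G_1,\dots,G_q)$, let $(\hat\xi,\hat{\mathcal G})$ be any global minimizer of
$$Q\{\Theta(\xi,\mathcal G)\},\qquad Q(\Theta)=\sum_{\mathbf i,t}(Y_{\mathbf i,t}-Z_{\mathbf i,t}^\top\Theta_{\mathbf i})^2,$$
over all $\mathcal G$ and $\|\xi\|_{\max}\le R$. Write $\hat\Theta=\Theta(\hat\xi,\hat{\mathcal G})$. This is the estimator that RZXM analyze. We also use their criterion: $\hat G$ minimizes
$$\mathrm{QIC}(G)=\log Q(\hat\Theta_G)+\kappa\sum_lG_l$$
over $G_l\le\bar G$. When $G=G_0$, we let $\mathrm{err}(\mathcal G)$ be the total number of misclassified nodes, minimized over label permutations in each mode.

## 4 Theoretical Properties

### 4.1 Minimax Estimation Rate

**Assumption 1 (Parameter Space and Stability).** We have $\|\xi^0\|_{\max}\le R$, and $\sum_l|\lambda^{(l)0}_{g_l}|+|\alpha^0_{g_1\cdots g_q}|\le\kappa_{\max}<1$ for all $g_1,\dots,g_q$.

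**Assumption 2 (Noise).** The errors are i.i.d. with mean zero, variance $\sigma^2>0$, and $Ee^{u\varepsilon}\le e^{\nu^2u^2/2}$ for all $u$. The errors of period $t$ are independent of the collection of earlier errors and covariates up to period $t$.

**Assumption 3 (Design).** For every cell, $\Sigma_{\mathbf i}=T^{-1}\sum_tE(Z_{\mathbf i,t}Z_{\mathbf i,t}^\top)\succeq\tau I$ with $\tau>0$. The vector $v$ of all covariates and errors is centered, $\|\mathrm{cov}(v)\|\le K$, and for all matrices $A$ and $u>0$,
$$P(|v^\top Av-Ev^\top Av|>u)\le2\exp\{-K^{-1}\min(u^2/\|A\|_F^2,\ u/\|A\|)\}.\tag{2}$$

**Assumption 4 (Groups).** Each true group in mode $l$ has at least $c_\pi N_l$ nodes, with $c_\pi>0$, and some mode has at least two groups. Moreover $c_{\rm gap}=\min_{l,\,g\ne h}\gamma_l(g,h)>0$, where
$$\gamma_l(g,h)=\|\theta^{(l)0}_g-\theta^{(l)0}_h\|^2+\max_{g_{-l}}|\alpha^0_{g,g_{-l}}-\alpha^0_{h,g_{-l}}|^2$$
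and $g_{-l}$ ranges over the labels of the other modes.

These are the conditions of RZXM in the form their proofs use, without their lower bound on $c_{\rm gap}$. Their stability condition is printed with the absolute value outside the sum, but their bound on powers of $B$ uses the form above. We average $\Sigma_{\mathbf i}$ over time because $y_0=0$ makes the first-period matrix singular. The Hanson–Wright inequality (2) follows from the joint convex concentration that they invoke (Adamczak, 2015). It also holds for independent sub-Gaussian coordinates (Rudelson and Vershynin, 2013). The networks are otherwise unrestricted.

For lower bounds we use a submodel $\mathcal S$. Fix any networks with out-degrees between $1$ and a constant $L$. Let $G_{l,0}\ge2$, $c_\pi<1/\max_lG_{l,0}$ and $T\ge2$, and let $n_0$ be sufficiently large. The members of $\mathcal S$ have

- $\lambda=\alpha=0$ and $\zeta^{(l)}_g=(g\delta,0,\dots,0)^\top$ with $0<\delta\le R/\bar G$, so that $c_{\rm gap}=\delta^2$;
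- any memberships allowed by Assumption 4;
- $N(0,\sigma^2)$ errors and, independently, i.i.d. covariate coordinates that are uniform either on $[-1,1]$ or on $\{-1,0,1\}$.

All members satisfy Assumptions 1–4 with fixed constants (Appendix B.5).

**Theorem 1 (Minimax Rate).** *(i) Under Assumptions 1–3, if $G_l\ge G_{l,0}$ for all $l$, then*
$$E\,d(\hat\Theta,\Theta^0)\le C\Big(\frac n{NT}+e^{-cT}\Big).$$
*(ii) Every estimator $\tilde\Theta$ satisfies*
$$\sup_{\mathcal S}E\,d(\tilde\Theta,\Theta^0)\ge c\Big(\frac n{NT}+3^{-T}\Big).$$

Part (i) needs no separation and no relation between $T$ and the network sizes. For $T\ge C\log n$ the two bounds have the same order, and the rate of RZXM improves by the factor $(N/n)(\log N)^2$. The range of valid penalties widens accordingly.

**Theorem 2 (Group Numbers).** *Under Assumptions 1–4, suppose $n\to\infty$, $T\ge C\log n$ and $n/(NT)\ll\kappa\ll c_{\rm gap}$. Then $P(\hat G=G_0)\to1$.*

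### 4.2 Membership Recovery and Asymptotic Normality

We begin with a node-wise bound that permits over-specification. Let $r_l=(\sum_{j\ne l}N_j+\log n)/(N_{-l}T)$.

**Proposition 1.** *Under Assumptions 1–4, let $G_l\ge G_{l,0}$ for all $l$ and $T\ge C\log n$. With probability at least $1-C/n$, for every $l$,*
$$\max_i\frac1{N_{-l}}\sum_{\mathbf i:\,i_l=i}\|\hat\Theta_{\mathbf i}-\Theta^0_{\mathbf i}\|^2\le Cr_l .$$
*On this event, if $c_{\rm gap}/r_l$ exceeds a sufficiently large constant, each estimated group in mode $l$ lies within one true group.*

Since $r_l\le C(\log n)/T$, this sharpens the corresponding results of RZXM. With the correct group numbers we can say much more. Let $D_{li}(h)$ be the change in $\Theta^0$ when node $(l,i)$ alone is moved to group $h$. Define
$$I_{li}(h)=T\sum_{\mathbf i}D_{li}(h)_{\mathbf i}^\top\Sigma_{\mathbf i}D_{li}(h)_{\mathbf i},\qquad \Lambda_\epsilon=\sum_{l,i}\sum_{h\ne g^0_{li}}\exp\Big\{-\frac{(1-\epsilon)I_{li}(h)}{8\nu^2}\Big\}.$$
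Assumptions 3–4 and Lemma 1 give
$$I_{li}(h)\asymp T\|D_{li}(h)\|_F^2\asymp N_{-l}T\gamma_l(g^0_{li},h).\tag{3}$$

**Theorem 3 (Membership Recovery).** *Under Assumptions 1–4, let $G=G_0$. For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, if $T\ge C_\epsilon\log n$ and $c_{\rm gap}\ge C_\epsilon n/(NT)$, then for every integer $s\ge1$,*
$$P\{\mathrm{err}(\hat{\mathcal G})\ge s\}\le C_\epsilon\{(e\Lambda_\epsilon/s)^s+n^{-1}\}.$$

By (3), all memberships are recovered with probability tending to one when $c_{\rm gap}\ge Cn\log n/(NT)$. In this regime Theorem 2 applies with $\kappa=n\sqrt{\log n}/(NT)$, so $G_0$ need not be known.

For the converse, fix $\xi^0$, the networks, the covariate law and a set $\mathcal F$ of nodes in one mode $l$. Fix all labels outside $\mathcal F$, with every group represented there, and allow two labels for each node in $\mathcal F$. We call the resulting $2^{|\mathcal F|}$ models a *cube*. In each model put $I_i=I_{li}(h)$, where $h$ is the other label allowed for $i$.

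**Theorem 4 (Converse).** *Let the errors be Gaussian and independent of the covariates. Suppose that all models in a cube satisfy Assumptions 1–4, that $T\ge C_\epsilon\log n$ for some fixed $\epsilon>0$, and that*
$$\min_{\rm cube}\sum_{i\in\mathcal F}\exp\{-(1+\epsilon)I_i/(8\sigma^2)\}\to\infty .$$
*Then, for any estimator, the probability of exact recovery averaged over the cube tends to zero.*

For Gaussian errors we can take $\nu=\sigma$. With all $N_l\asymp n$, the threshold is therefore
$$I=8\sigma^2\log n .$$
Least squares succeeds if every $I_{li}(h)$ exceeds this value by a fixed factor. Every method fails on a cube in which $n^{1-o(1)}$ nodes fall short by a fixed factor. This holds whether the groups differ in network, momentum or covariate effects.

Let $\mathbf M$ be the Gram matrix of the regression with known memberships, and let $\hat\xi^{\rm or}$ be its unconstrained least squares estimator.

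**Corollary 1 (Oracle Inference).** *Under the conditions of Theorem 3, suppose $n\to\infty$, $\Lambda_\epsilon\to0$ and $\|\xi^0\|_{\max}\le R/2$. After relabeling, $P(\hat\xi=\hat\xi^{\rm or})\to1$, $d(\hat\Theta,\Theta^0)=O_p\{1/(NT)\}$, and*
$$\mathbf M^{1/2}(\hat\xi-\xi^0)\to_dN(0,\sigma^2I).$$

## 5 Extensions

### 5.1 Short Panels

Under Assumptions 1–4 alone, exact recovery requires $T\ge c\log n$, because a discrete covariate can vanish in every period (Appendix B.5). The following condition replaces Assumption 3 and removes this obstruction.

**Assumption 5 (Short Panel Design).** The covariates are independent of the errors. For a constant $L\ge1$:

(a) Within each mode, the vectors $x_{lit}$ are i.i.d. over $(i,t)$, $\|x_{lit}\|\le L$, and $a^\top x_{lit}$ has a density bounded by $L$ for every unit vector $a$.

(b) All out-degrees lie in $[1,L]$, $\|W^{(l)}\|\le L$, and $\sum_{j<T}\|B^j\|\le L$.

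For fixed $T$, part (b) holds whenever in- and out-degrees are bounded and every node follows someone. It holds uniformly in $T$ if these networks are also undirected and $\sum_l\max_g|\lambda^{(l)0}_g|+\max|\alpha^0|\le\kappa_{\max}$. Indeed, conjugation by the square roots of the degrees then makes each $\mathbb W_l$ a contraction.

**Theorem 5 (Short Panels).** *Let $T\ge2$.*

*(i) Under Assumptions 1, 2, 4 and 5, with $G=G_0$,*
$$P\{\mathrm{err}(\hat{\mathcal G})>0\}\le Cn\Big(1+\frac{cNc_{\rm gap}}n\Big)^{-T/2}+CTe^{-cn_0}.$$

*(ii) Consider the members of $\mathcal S$ with continuous covariates and a given $c_{\rm gap}$. They satisfy Assumption 5 if the in-degrees are bounded. For every estimator $\tilde{\mathcal G}$, one of them has*
$$P\{\mathrm{err}(\tilde{\mathcal G})=0\}\le\exp\Big\{-cn\Big(1+\frac{Nc_{\rm gap}}{2\sigma^2n}\Big)^{-T/2}\Big\}.$$

*(iii) Suppose the bound in (i) tends to zero. Then $P(\hat G=G_0)\to1$ for $n/(NT)\ll\kappa\ll c_{\rm gap}$, and the conclusions of Corollary 1 hold if $\|\xi^0\|_{\max}\le R/2$.*

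Whenever $\log T=o(n_0)$, the critical separation thus has order
$$\frac nN\,(n^{2/T}-1).$$
This is of order $n\log n/(NT)$ for $T\ge\log n$, and polynomially larger for fixed $T$. If all $N_l\asymp n$, and $T$ and $c_{\rm gap}$ are fixed, then uniformly consistent exact recovery is possible if and only if $(q-1)T>2$. Two networks need three periods, while two periods suffice for three or more networks.

### 5.2 A Polynomial-Time Procedure when $q=2$

Global minimization of $Q$ is a combinatorial problem. We avoid it by combining a nuclear norm estimator (Negahban and Wainwright, 2011) with node-wise refinement in the spirit of Gao et al. (2017). Let $T_1=\lceil\eta T\rceil$.

1. On periods $t\le T_1$, minimize $Q(\Theta)+C_0\sqrt{nT}\,\|A\|_*$ to additive accuracy one, where $\|\cdot\|_*$ is the nuclear norm. The minimum is over arrays $\Theta_{ij}=(\theta^{(1)}_i,\theta^{(2)}_j,A_{ij})$ with $\|\Theta\|_{\max}\le R$. This problem is convex.
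2. In each mode, select the $G_{l,0}$ fitted slices that, used as centers, minimize the $k$-means cost of all fitted slices. There are at most $n^{\bar G}$ choices.
3. Assign each node to the center that gives its slice the smallest residual sum of squares on periods $t>T_1$. Call the result $\tilde{\mathcal G}$.

**Theorem 6.** *Let $q=2$, and let Assumptions 1–4 hold with $E(Z_{\mathbf i,t}Z_{\mathbf i,t}^\top)\succeq\tau I$ for each $t\ge2$. Suppose that $n$, $T/\log n$ and $NTc_{\rm gap}/n$ tend to infinity. For each $\epsilon\in(0,1)$, a small enough fixed $\eta$ and a large enough fixed $C_0$ give*
$$P\{\mathrm{err}(\tilde{\mathcal G})>0\}\le\Lambda_\epsilon+o(1).$$

## 6 Concluding Remarks

In the GTNAR model, replication across the other networks can largely replace replication over time. Several questions remain. We do not identify the best exponent in the term $e^{-cT}$, and Proposition 1 is not claimed to be optimal. The short panel theory excludes hubs and unbounded covariates. Our computational guarantee covers only long panels with $q=2$. For $q\ge3$, the results of Han et al. (2022) suggest a computational barrier when groups differ only in their momentum effects.

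## Appendix A. Notations

For a coefficient array $\Delta$, put
$$\|\Delta\|_Z^2=\sum_{\mathbf i,t}(Z_{\mathbf i,t}^\top\Delta_{\mathbf i})^2,\qquad\|\Delta\|_\Sigma^2=T\sum_{\mathbf i}\Delta_{\mathbf i}^\top\Sigma_{\mathbf i}\Delta_{\mathbf i},\qquad S(\Delta)=\sum_{\mathbf i,t}\varepsilon_{\mathbf i,t}Z_{\mathbf i,t}^\top\Delta_{\mathbf i}.$$
Then
$$Q(\Theta^0+\Delta)-Q(\Theta^0)=\|\Delta\|_Z^2-2S(\Delta).\tag{A.1}$$
Write $\hat\Delta=\hat\Theta-\Theta^0$. Let $V_{\mathcal G}$ be the span of $\Theta^0$ and all arrays $\Theta(\xi,\mathcal G)$. These spaces have bounded dimension, and there are at most $e^{Cn}$ of them.

Let $\hat\Sigma_{\mathbf i}=T^{-1}\sum_tZ_{\mathbf i,t}Z_{\mathbf i,t}^\top$ and $\hat\tau=\max_{\mathbf i}\|\hat\Sigma_{\mathbf i}\|$. For $0<\eta\le1/2$, let $\mathcal E_\eta=\{\max_{\mathbf i}\|\hat\Sigma_{\mathbf i}-\Sigma_{\mathbf i}\|\le\eta\tau\}$. By Lemma 1 and $N\le n^q$, we have $P(\mathcal E_\eta^c)\le C/n$ when $T\ge C_\eta\log n$. On $\mathcal E_\eta$,
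$$\hat\tau\le C,\qquad(1-\eta)\|\Delta\|_\Sigma^2\le\|\Delta\|_Z^2\le(1+\eta)\|\Delta\|_\Sigma^2\quad\text{for all }\Delta.\tag{A.2}$$

Given $\mathcal G$, let $\varphi_l(g)$ be a most frequent label within true group $g$ of mode $l$. Let $A_{lg}$ be the set of nodes of that group which carry this label. Then $|A_{lg}|\ge\pi N_l$, where $\pi=c_\pi/\bar G$. Call $\mathcal G$ *aligned* if $G=G_0$ and every $\varphi_l$ can be taken to be the identity. If $G=G_0$ and all $\varphi_l$ are injective, relabeling makes $\mathcal G$ aligned. A node is *wrong* if $g_{li}\ne g^0_{li}$.

Finally, consider $p_l\times p_l$ weight matrices satisfying
$$0\preceq H_{li}\preceq CTI,\qquad\sum_{i\in A}H_{li}\succeq cN_lTI\quad\text{whenever }|A|\ge\pi N_l.\tag{A.3}$$
Let $H_{\mathbf i}$ be block diagonal, with $T$ on the $q+1$ autoregressive coordinates and $H_{li_l}$ on the covariates of mode $l$. Set $\|\Delta\|_H^2=\sum_{\mathbf i}\Delta_{\mathbf i}^\top H_{\mathbf i}\Delta_{\mathbf i}$. With $g=g_{li}^0$ and $z=\zeta_h^{(l)0}-\zeta_g^{(l)0}$, define
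$$J_{li}(h)=N_{-l}\big[T\{\gamma_l(g,h)-\|z\|^2\}+z^\top H_{li}z\big].$$
For Section 4 we take $H_{li}=TI$, so that $\|\Delta\|_H^2=T\|\Delta\|_F^2$. For Theorem 5 we take $H_{li}=\sum_tx_{lit}x_{lit}^\top$.

## Appendix B. Proof of Main Theorems

### B.1 Proof of Theorem 1(i)

Define
$$U=\max_{\mathcal G}\sup_{0\ne\Delta\in V_{\mathcal G}}\frac{S(\Delta)^2}{\|\Delta\|_Z^2+T\|\Delta\|_F^2}.$$
Lemma 2 with $a=1$ and a union bound give
$$P[U>C\{n+x+\log(1+\hat\tau)\}]\le e^{-x},\qquad x>0.\tag{A.4}$$
Since $E\hat\tau\le\sum_{\mathbf i}\mathrm{tr}\,\Sigma_{\mathbf i}\le CN$, Jensen's inequality yields $E\log(1+\hat\tau)\le Cn$. Hence $EU\le Cn$.

Let $b$ count the cells with $\lambda_{\min}(\hat\Sigma_{\mathbf i})<\tau/2$. Lemma 1 gives $Eb\le CNe^{-cT}$. Take any feasible $\Theta=\Theta^0+\Delta$, with any group numbers. Its entries are bounded, so
$$T\|\Delta\|_F^2\le(2/\tau)\|\Delta\|_Z^2+CTb .$$
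With $w=\|\Delta\|_Z^2+T\|\Delta\|_F^2$, this implies $\|\Delta\|_Z^2\ge c_0w-CTb$, where $c_0=\tau/(\tau+2)$. Also $2S(\Delta)\le2\sqrt{Uw}\le c_0w/2+2U/c_0$. By (A.1),
$$Q(\Theta)-Q(\Theta^0)\ge cT\|\Delta\|_F^2-C(U+Tb).\tag{A.5}$$
The left side is nonpositive at $\hat\Theta$, because $\Theta^0$ is feasible. Take expectations and divide by $NT$. ∎

### B.2 Proof of Theorem 2

On $\mathcal E_{1/2}$ we have $b=0$. By (A.4) with $x=n$ and (A.5), with probability at least $1-C/n$,
$$Q(\Theta)-Q(\Theta^0)\ge c\|\Theta-\Theta^0\|_H^2-Cn\quad\text{for all feasible }\Theta.\tag{A.6}$$
Moreover $Q(\hat\Theta_{G_0})\le Q(\Theta^0)=NT\{\sigma^2+o_p(1)\}$. The following bounds therefore hold with probability tending to one.

If $G\ne G_0$ and all $G_l\ge G_{l,0}$, then
$$\mathrm{QIC}(G)-\mathrm{QIC}(G_0)\ge\kappa-Cn/(NT)>0 .$$
If some $G_l<G_{l,0}$, then $\varphi_l$ is not injective. Lemma 3(i) and $c_{\rm gap}\le C$ give
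$$\mathrm{QIC}(G)-\mathrm{QIC}(G_0)\ge\log\{1+c\,c_{\rm gap}-Cn/(NT)\}-q\bar G\kappa>0 .\qquad∎$$

### B.3 Proof of Proposition 1

Work on $\mathcal E_{1/2}$ and the event (A.6), so that $T\|\hat\Delta\|_F^2\le Cn$. Fix $(l,i)$ and put $x=\sum_{j\ne l}N_j+\log n$. Some node $i'$ in the true group of $i$ has squared slice error at most $Cn/(N_lT)\le Cx/T$.

Let $\Delta'$ be $\hat\Delta$ restricted to slice $(l,i)$. Let $\Delta''$ be the error on that slice if $i$ receives the estimated label of $i'$. Then $T\|\Delta''\|_F^2\le Cx$, and optimality gives
$$\|\Delta'\|_Z^2\le\|\Delta''\|_Z^2+2S(\Delta')-2S(\Delta'').$$
The restriction of $V_{\mathcal G}$ to this slice depends only on $g_{li}$ and the labels in other modes. Over all $i$ there are at most $e^{Cx}$ such spaces. By Lemma 2, except with probability $1/n$, we have $|S(\Delta)|\le C\sqrt{xT}\|\Delta\|_F$ on all of them. Together with (A.2), this yields $T\|\Delta'\|_F^2\le Cx$.

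Two nodes with the same estimated label have identical fitted slices. Their true slices are then within squared distance $CN_{-l}r_l$, and (3) gives the last claim. ∎

### B.4 Proof of Theorem 3

Choose $\eta$ with $(1-\eta)^2/(1+\eta)\ge1-\epsilon$, and put $\omega=n/(NTc_{\rm gap})\le1/C_\epsilon$. Let $\mathcal E$ be the intersection of $\mathcal E_\eta$ and the event (A.6). Then $P(\mathcal E^c)\le C/n$.

**Step 1: localization.** On $\mathcal E$ we have $T\|\hat\Delta\|_F^2\le Cn$. For small $\omega$, Lemma 3(i) allows us to relabel so that $\hat{\mathcal G}$ is aligned. Let $s_l$ be the number of wrong nodes in mode $l$. Lemma 3(ii) gives
$$\|\hat\xi-\xi^0\|^2\le C\omega c_{\rm gap},\qquad\sum_ls_l/N_l\le C\omega .$$

**Step 2: the costs of wrong nodes add up.** For a wrong node $(l,i)$, write $D=D_{li}(\hat g_{li})$ and $\gamma=\gamma_l(g_{li}^0,\hat g_{li})$. Let $\mathcal C_{li}$ be the set of cells in its slice whose other coordinates are all correct. These sets are disjoint, and each omits at most $C\omega N_{-l}$ cells of its slice.

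On $\mathcal C_{li}$ we have $\|\hat\Delta_{\mathbf i}-D_{\mathbf i}\|\le\|\hat\xi-\xi^0\|$, and everywhere $\|D_{\mathbf i}\|^2\le\gamma$. By (3),
$$\|\hat\Delta1_{\mathcal C_{li}}-D\|_\Sigma^2\le C\omega N_{-l}T\gamma\le C\omega\|D\|_\Sigma^2 .$$
For small $\omega$, the triangle inequality and (A.2) now give
$$\|\hat\Delta\|_Z^2\ge(1-\eta)^2I(\hat{\mathcal G}),\qquad\text{where }I(\mathcal G)=\sum_{(l,i)\ {\rm wrong}}I_{li}(g_{li}).\tag{A.7}$$

**Step 3: a fixed labeling.** Fix an aligned $\mathcal G\ne\mathcal G^0$, and apply Lemma 2 to $V_{\mathcal G}$ with $a=\eta\tau/2$. On $\mathcal E$, outside an event of probability $e^{-x}$,
$$S(\Delta)^2\le\nu^2(2x+C_\eta)(1+\eta)\|\Delta\|_Z^2\quad\text{for all }\Delta\in V_{\mathcal G}.$$
If $\hat{\mathcal G}=\mathcal G$, then $\|\hat\Delta\|_Z^2\le2S(\hat\Delta)$ by (A.1), and so $\|\hat\Delta\|_Z^2\le4\nu^2(2x+C_\eta)(1+\eta)$. Comparison with (A.7) yields
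$$P(\hat{\mathcal G}=\mathcal G,\ \mathcal E)\le C_\epsilon\exp\{-(1-\epsilon)I(\mathcal G)/(8\nu^2)\}.$$

**Step 4: summation.** Over labelings with exactly $j$ wrong nodes, these exponentials sum to at most $\Lambda_\epsilon^j/j!$. For $s\ge\Lambda_\epsilon$ we have $\sum_{j\ge s}\Lambda_\epsilon^j/j!\le(e\Lambda_\epsilon/s)^s$. For $s<\Lambda_\epsilon$ the theorem is trivial. ∎

### B.5 Proof of Theorems 1(ii), 4 and 5(ii)

Place the uniform prior on a cube. Every group has a node with a known label, so a correct partition determines all labels. The Gaussian likelihood is proportional to $\prod_{i\in\mathcal F}\exp\{-Q_i(g_{li})/(2\sigma^2)\}$, where $Q_i$ is the residual sum of squares of slice $i$. The posterior is therefore a product measure, despite the dynamics. Minimizing each $Q_i$ separately, with ties broken by fair coins, is a Bayes rule both for each label and for exact recovery.

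**Proof of Theorem 4.** Fix a model in the cube, and let $D^i$ be the array that switches node $i$ to its other label. The Bayes rule fails if $2S(D^i)>\|D^i\|_Z^2$ for some $i$.

Realize $\varepsilon_{\mathbf i,t}/\sigma$ as the increment over $(t-1,t]$ of a Brownian motion attached to cell $\mathbf i$. Take these motions independent, and the covariates known at time zero. Then $S(D^i)/\sigma$ is the value at time $T$ of a stochastic integral with bracket $\|D^i\|_Z^2$. After time $T$, continue the integral with integrand one on a single cell of slice $i$.

The slices are disjoint, so these continuous martingales have zero mutual brackets, and their own brackets tend to infinity. By Knight's theorem (Revuz and Yor, 1999, Theorem V.1.9), they are *independent* standard Brownian motions $\beta_i$ run at their own brackets. Thus $S(D^i)=\sigma\beta_i(\|D^i\|_Z^2)$.

The events
$$\mathcal A_i=\{\beta_i(u)>u/(2\sigma)\text{ for all }u\in[(1-\eta)I_i,(1+\eta)I_i]\}$$
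are independent. By (A.2), each of them forces failure on $\mathcal E_\eta$. The event $\mathcal A_i$ occurs if $\beta_i\{(1-\eta)I_i\}>(1+\eta)I_i/(2\sigma)+\sqrt{2\eta I_i}$ and the path then stays within $\sqrt{2\eta I_i}$ below this value, or above it, on the interval. By the reflection principle, the second requirement has probability $1-2\Phi(-1)>1/2$. For small $\eta$, therefore,
$$P(\mathcal A_i)\ge\frac12\Phi\Big(-\frac{(1+\eta)\sqrt{I_i}}{2\sigma\sqrt{1-\eta}}-1\Big)\ge c_\epsilon e^{-(1+\epsilon)I_i/(8\sigma^2)}.$$
The success probability is at most $P(\mathcal E_\eta^c)+\exp\{-\sum_iP(\mathcal A_i)\}$. This tends to zero uniformly over the cube, since $n\ge|\mathcal F|\to\infty$. ∎

**The submodel $\mathcal S$.** For $t\ge2$, condition on all covariates and errors except the errors of period $t-1$ and the covariates of period $t$. There are no loops, so different coordinates of $Z_{\mathbf i,t}$ involve disjoint sets of the remaining variables. Their conditional covariance is diagonal, with entries at least $\min(\sigma^2/L,1/3)$. Hence Assumption 3 holds with $\tau=\min(\sigma^2/L,1/3)/2$, using independence for (2). Assumptions 1, 2 and 4 are immediate. For continuous covariates, unit projections have density at most $\sqrt{p_l}/2$, which verifies Assumption 5(a).

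Suppose $N_1=n$. There is a cube in $\mathcal S$ with $|\mathcal F|\ge cn$ nodes of mode 1, each with labels $\{1,2\}$. The Bayes rule errs independently at these nodes, each time with probability
$$e_\delta=E\,\Phi\Big(-\Big\{u\sum_{t=1}^Tx_t^2\Big\}^{1/2}\Big),\qquad u=\frac{N\delta^2}{4\sigma^2n},$$
where the $x_t$ are i.i.d. covariate coordinates. The average probability of exact recovery is thus at most $\exp(-cne_\delta)$.

**Proof of Theorem 1(ii).** Given $\tilde\Theta$, average its first mode-1 covariate coefficient over a slice and round to $\{\delta,2\delta\}$. A wrong label costs at least $N_{-1}\delta^2/4$ in squared Frobenius norm. The Bayes risk for $d$ is therefore at least $c\delta^2e_\delta$. Taking $\delta^2=(R/\bar G)^2n/(NT)$ gives $e_\delta\ge c$. Taking $\delta=R/\bar G$ and the three-point law gives $e_\delta\ge3^{-T}/2$. The latter choice also shows that consistent exact recovery requires $n3^{-T}\to0$. ∎

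**Proof of Theorem 5(ii).** We have $\Phi(-y)\ge e^{-y^2}/4$ for $y\ge0$. If $x$ is uniform on $[-1,1]$, then $|x|$ is stochastically smaller than the absolute value of a standard normal variable. Hence $Ee^{-ux^2}\ge(1+2u)^{-1/2}$, and $e_\delta\ge(1+2u)^{-T/2}/4$. ∎

### B.6 Proof of Corollary 1

Let $\bar{\mathbf M}=E\mathbf M$. Since $a^\top\mathbf Ma=\|\Theta(a,\mathcal G^0)\|_Z^2$, all eigenvalues of $\bar{\mathbf M}$ have order $NT$. Lemma 1 gives $E\|\mathbf M-\bar{\mathbf M}\|\le CN\sqrt T=o(NT)$.

Order the observations by period and then by cell. The oracle score $\mathbf s$ is a martingale with total conditional covariance $\sigma^2\mathbf M$. The fourth moments of the increments of $\bar{\mathbf M}^{-1/2}\mathbf s$ sum to $O\{1/(NT)\}$, which gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance) and Slutsky's lemma give $\mathbf M^{-1/2}\mathbf s\to_dN(0,\sigma^2I)$.

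Thus $\hat\xi^{\rm or}-\xi^0=\mathbf M^{-1}\mathbf s=O_p\{(NT)^{-1/2}\}$, and $\hat\xi^{\rm or}$ is feasible with probability tending to one. If recovery is also exact, then $\hat\xi=\hat\xi^{\rm or}$ by strict convexity. ∎

### B.7 Proof of Theorem 5(i) and (iii)

Condition on covariates $X$ in the event $\mathcal D$ of Lemma 5, and let $\rho^2(\Delta)=E(\|\Delta\|_Z^2\mid X)$ for deterministic $\Delta$. By Lemma 4, for each fixed $\mathcal G$ and $r>0$,
$$P\{\text{some minimizer has labels }\mathcal G\text{ and }\rho^2(\hat\Delta)\ge r\mid X\}\le Ce^{-cr}.\tag{A.8}$$

We may assume that $NTc_{\rm gap}/n$ exceeds a large constant. Otherwise $(1+cNc_{\rm gap}/n)^{-T/2}$ is bounded below and (i) is trivial.

If some $\varphi_l$ is not injective, Lemmas 5 and 3(i) give $\rho^2(\hat\Delta)\ge cNTc_{\rm gap}$. By (A.8), all such labelings together have probability at most $Ce^{Cn-cNTc_{\rm gap}}\le Ce^{-n}$.

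For an aligned labeling, Lemmas 5 and 3(ii) give $\rho^2(\hat\Delta)\ge c\sum_{\rm wrong}J_{li}(g_{li})$. Summing (A.8) over aligned $\mathcal G\ne\mathcal G^0$ bounds their total probability by
$$\min\{1,C(e^{\Lambda(X)}-1)\}\le C'\Lambda(X),\qquad\Lambda(X)=\sum_{l,i}\sum_{h\ne g_{li}^0}e^{-cJ_{li}(h)}.$$

It remains to average over $X$. If $w$ has density at most $L$, then $|w|$ stochastically dominates the uniform law on $[0,1/(2L)]$. Using $e^{-y}\le(1+2y/3)^{-3/2}$, we obtain for $u\ge0$
$$Ee^{-uw^2}\le\int_0^1\Big(1+\frac{us^2}{6L^2}\Big)^{-3/2}ds=\Big(1+\frac u{6L^2}\Big)^{-1/2}.$$
Independence over $t$ now gives, with $\gamma=\gamma_l(g^0_{li},h)$ and $z$ as in Appendix A,
$$Ee^{-cJ_{li}(h)}\le e^{-cN_{-l}T(\gamma-\|z\|^2)}(1+c'N_{-l}\|z\|^2)^{-T/2}\le(1+c''N_{-l}\gamma)^{-T/2}.$$
Since $N_{-l}\ge N/n$, summing and adding $P(\mathcal D^c)$ proves (i).

For (iii), Lemma 4 with $r=Cn$, a union bound and Lemma 5 establish (A.6) with probability tending to one. The rest of B.2 then applies unchanged.

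For inference, argue as in B.6 conditionally on $X\in\mathcal D$, with $\bar{\mathbf M}=E(\mathbf M\mid X)$. By stability, each regressor is a bounded constant plus a linear form in the errors with bounded coefficient norm. Its conditional fourth moment is therefore bounded. With Lemma 5 and (A.3), this shows that the eigenvalues of $\bar{\mathbf M}$ have order $NT$. Finally, (C.1) gives $\mathrm{var}(a^\top\mathbf Ma\mid X)\le CNT$ for unit $a$, so $\mathbf M-\bar{\mathbf M}=o_p(NT)$. These bounds are uniform over $\mathcal D$, and they are all that B.6 uses. ∎

### B.8 Proof of Theorem 6

Subscripts 1 and 2 denote sums over the first and second blocks of periods. With probability tending to one, (A.2) holds for both blocks. Let $\Delta$ be the error of Step 1, with node part $\Delta^\theta$ and momentum part $\Delta^A$.

The part $\Delta^\theta$ lies in a fixed space of dimension $O(n)$, so Lemma 2 gives $|S_1(\Delta^\theta)|\le C\sqrt{nT}\|\Delta\|_F$. Next apply Lemma 2 to the momentum arrays $uw^\top$, with $u,w$ in $1/4$-nets of the unit spheres. There are at most $e^{Cn}$ pairs, so the matrix representing $S_1$ on momentum arrays has operator norm at most $C\sqrt{nT}$. Hence $2S_1(\Delta^A)\le C_0\sqrt{nT}\|\Delta^A\|_*$ for large $C_0$. Both bounds hold with probability tending to one.

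Write $\Delta^A=\Delta'+\Delta''$, where $\Delta''$ is the projection onto the orthogonal complements of the row and column spaces of $A^0$. Then $\mathrm{rank}(\Delta')\le2\bar G$ and $\|A^0+\Delta''\|_*=\|A^0\|_*+\|\Delta''\|_*$. It follows that
$$\|\Delta^A\|_*+\|A^0\|_*-\|A^0+\Delta^A\|_*\le2\|\Delta'\|_*\le C\|\Delta\|_F .$$
Comparing the objective with its value at $\Theta^0$ gives $c\eta T\|\Delta\|_F^2\le C\sqrt{nT}\|\Delta\|_F+1$. Thus $\|\Delta\|_F^2\le C_\eta n/T$.

Choosing the most accurate fitted slice in each true group gives $k$-means cost at most $4\|\Delta\|_F^2$. The array of nearest selected centers is therefore within $3\|\Delta\|_F$ of $\Theta^0$. So every true slice has a center within squared distance $C_\eta n/(N_lT)=o(N_{-l}c_{\rm gap})$. By (3), this matches the centers bijectively with the true groups.

Fix node $(l,i)$ with true label $g$, a label $h\ne g$, and $I=I_{li}(h)$. Let $D_h$ and $D_g$ be the corresponding centers minus the true slice, placed on slice $(l,i)$. By Lemma 1 and (3), the first block contributes at most $C\eta I$ to $I$. On the events above, for large $n$,
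$$\|D_h\|_{Z,2}^2-\|D_g\|_{Z,2}^2\ge(1-C\eta)I,\qquad\|D_h-D_g\|_{Z,2}^2\le(1+C\eta)I .$$
Choosing $h$ thus requires $2S_2(D_h-D_g)\ge(1-C\eta)I$.

The centers are determined at time $T_1$. Iterated conditioning therefore gives
$$E\exp\{uS_2(D_h-D_g)-u^2\nu^2\|D_h-D_g\|_{Z,2}^2/2\}\le1 .$$
With $u=1/(2\nu^2)$, Markov's inequality bounds the probability of choosing $h$, jointly with the events above, by $\exp\{-(1-3C\eta)I/(8\nu^2)\}$. Take $3C\eta\le\epsilon$ and sum over $(l,i,h)$. ∎

## Appendix C. Technical Lemmas

The operator norm bound in the first lemma is of the kind used by Basu and Michailidis (2015) and Andreou et al. (2027).

**Lemma 1.** *Under Assumptions 1–3, $E\|Z_{\mathbf i,t}\|^4\le C$, $\|\Sigma_{\mathbf i}\|\le C$, and*
$$P(\|\hat\Sigma_{\mathbf i}-\Sigma_{\mathbf i}\|>u)\le Ce^{-cT\min(u,u^2)}.$$
*The same holds on any block of periods, with $T$ replaced by its length.*

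**Proof.** Write $y_t=\sum_{j<t}B^jf_{t-j}$, where $f_t$ is the sum of the covariate effects and the noise. Each coordinate of $f_t$ is a linear form of bounded norm in $v_t$, the part of $v$ belonging to period $t$.

The absolute row sums of $B^j$ are at most $\kappa_{\max}^j$. Hence, if $\|w\|_1\le1$, then $w^\top B^jf_t=b_j^\top v_t$ with $\|b_j\|\le C\kappa_{\max}^j$. The map $v\mapsto(b_j^\top v_{t-1-j})_t$, with $v_s=0$ for $s\le0$, has operator norm at most $\|b_j\|$, because its rows have disjoint supports.

Summing over $j$ shows that $(a^\top Z_{\mathbf i,t})_{t\le T}=Mv$ with $\|M\|\le C$ for every unit vector $a$. Since $M$ has $T$ rows, $\|M^\top M\|_F^2\le CT$. Apply (2) to $M^\top M$ and take a union bound over a $1/4$-net of vectors $a$. The moment bounds follow from $\|\mathrm{cov}(v)\|\le K$ and from (2) applied to a single row of $M$. ∎

**Lemma 2.** *Under Assumption 2, fix an $r$-dimensional space $V$ of arrays and $a,x>0$. With probability at least $1-e^{-x}$, all $\Delta\in V$ satisfy*
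$$S(\Delta)^2\le\nu^2\{2x+r\log(1+\hat\tau/a)\}(\|\Delta\|_Z^2+aT\|\Delta\|_F^2).$$

**Proof.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $z_j$ be predictable vectors and $\varepsilon_j$ conditionally $\nu$-sub-Gaussian, and put $s=\sum z_j\varepsilon_j$ and $M=\sum z_jz_j^\top$. For fixed $b>0$, with probability at least $1-e^{-x}$,
$$s^\top(M+bI)^{-1}s\le\nu^2\{2x+\log\det(I+M/b)\}.$$
Order the observations by period and then by cell, and use a Frobenius-orthonormal basis of $V$. Then $M\preceq T\hat\tau I$. Take $b=aT$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Under Assumption 4 and (A.3), let $\Delta=\Theta(\xi,\mathcal G)-\Theta^0$.*

*(i) If some $\varphi_l$ is not injective, then $\|\Delta\|_H^2\ge cNTc_{\rm gap}$.*

*(ii) If $\mathcal G$ is aligned, then $\|\Delta\|_H^2\ge c\{NT\|\xi-\xi^0\|^2+\sum_{\rm wrong}J_{li}(g_{li})\}$.*

**Proof.** Let $\xi_\varphi$ have components $\theta^{(l)}_{\varphi_l(g)}$ and $\alpha_{\varphi_1(g_1)\cdots\varphi_q(g_q)}$. On each of the disjoint blocks $\prod_lA_{lg_l}$, the array $\Delta$ is constant, and $\sum H_{\mathbf i}\succeq cNTI$ by (A.3). Thus
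$$\|\Delta\|_H^2\ge cNT\|\xi_\varphi-\xi^0\|^2 .$$
If $\varphi_l(g)=\varphi_l(h)$ for some $g\ne h$, then $\gamma_l(g,h)\le2\|\xi_\varphi-\xi^0\|^2$. This proves (i).

In (ii) we have $\xi_\varphi=\xi$. The array $D=\Theta(\xi^0,\mathcal G)-\Theta^0=\Delta-\Theta(\xi-\xi^0,\mathcal G)$ satisfies
$$\|D\|_H^2\le2\|\Delta\|_H^2+CNT\|\xi-\xi^0\|^2\le C\|\Delta\|_H^2 .$$
For a wrong node $(l,i)$, let $g_{-l}$ attain the maximum in $\gamma_l(g_{li}^0,g_{li})$. At least $\pi^{q-1}N_{-l}$ cells of its slice have their other coordinates in $\prod_{j\ne l}A_{jg_j}$. Each contributes $J_{li}(g_{li})/N_{-l}$ to $\|D\|_H^2$. These cells have exactly one wrong coordinate, so none is counted twice. ∎

The last two lemmas use Assumptions 1, 2, 4 and 5, with $T\ge2$ and $\rho$ as in B.7.

**Lemma 4.** *Given $X$, fix $\mathcal G$ and $r>0$. With conditional probability at least $1-Ce^{-cr}$, every $\Delta\in V_{\mathcal G}$ with $\|\Delta\|_{\max}\le2R$ satisfies*
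$$Q(\Theta^0+\Delta)-Q(\Theta^0)\ge\rho^2(\Delta)-\tfrac12\max\{\rho^2(\Delta),r\}.$$

**Proof.** Write $(Z_{\mathbf i,t}^\top\Delta_{\mathbf i})_{\mathbf i}=B_\Delta y_{t-1}+c_{\Delta,t}$, where $B_\Delta$ and $c_{\Delta,t}$ are the transition matrix and covariate effects formed from $\Delta$. Stacked over time, this vector equals $\mu+M\varepsilon$, with $\mu$ its conditional mean. The matrix $M$ has blocks $B_\Delta B^{t-1-s}$ for $s<t$, and zero blocks otherwise. Assumption 5(b) gives $\|M\|\le C\|\Delta\|_{\max}$. Also $\rho^2(\Delta)=\|\mu\|^2+\sigma^2\|M\|_F^2$, and
$$\psi(\Delta):=\|\Delta\|_Z^2-\rho^2(\Delta)=2\mu^\top M\varepsilon+\|M\varepsilon\|^2-E\|M\varepsilon\|^2,\qquad S(\Delta)=\mu^\top\varepsilon+\varepsilon^\top M\varepsilon.\tag{C.1}$$
Both expressions are centered, the second because $\mathrm{tr}\,M=0$.

Suppose $\rho^2(\Delta)\le4r$ and $\|\Delta\|_{\max}\le4R$. The vectors $\mu$ and $M^\top\mu$ then have squared norm at most $Cr$. The matrices $M$ and $M^\top M$ have squared Frobenius norm at most $Cr$ and operator norm at most $C$. The sub-Gaussian tail bound and inequality (2) for the independent errors yield
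$$P\{|\psi(\Delta)|+|S(\Delta)|>r/16\mid X\}\le Ce^{-cr}.\tag{C.2}$$

The set $\mathcal K=\{\Delta\in V_{\mathcal G}:\rho^2(\Delta)\le r,\ \|\Delta\|_{\max}\le2R\}$ is the unit ball of a norm. It has a $1/4$-net $\mathcal N\subset\mathcal K$ in that norm, of size at most $9^{\dim V_{\mathcal G}}$. The net argument for linear and bilinear forms, together with polarization, gives
$$\sup_{\mathcal K}|S|\le\tfrac43\max_{\mathcal N}|S|,\qquad\sup_{\mathcal K}|\psi|\le\max_{a,b\in\mathcal N}|\psi(a\pm b)| .$$
By (C.2), except with probability $Ce^{-cr}$, both $|\psi|$ and $2|S|$ are at most $r/4$ on $\mathcal K$. If $\rho^2(\Delta)>r$, apply this to $\sqrt r\,\Delta/\rho(\Delta)\in\mathcal K$. Homogeneity then bounds both quantities at $\Delta$ by $\rho^2(\Delta)/4$. The claim follows from (A.1). ∎

**Lemma 5.** *Let $H_{li}=\sum_tx_{lit}x_{lit}^\top$. There is a covariate event $\mathcal D$ with $P(\mathcal D^c)\le CTe^{-cn_0}$ on which (A.3) holds and $\rho^2(\Delta)\ge c\|\Delta\|_H^2$ for all $\Delta=\Theta(\xi,\mathcal G)-\Theta^0$.*

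**Proof.** *Step 1: the event.* Consider the slabs $\{x:|x^\top z-b|\le\delta_0\}$, where $\|z\|^2+b^2=1$ and $\delta_0=\pi/(32L^2)$. If $\|z\|\le1/(4L)$, the slab misses the ball of radius $L$. Otherwise its probability is at most $8L^2\delta_0=\pi/4$.

Slabs have bounded VC dimension. By the uniform convergence inequality of Vapnik and Chervonenkis (1971), for each $(l,t)$ their empirical and true probabilities differ by at most $\pi/4$, except with probability $Ce^{-cN_l}$. Let $\mathcal D$ be the event that this holds for all $(l,t)$. On $\mathcal D$, no slab contains more than $\pi N_l/2$ of the points $x_{lit}$. By homogeneity,
$$\sum_{i\in A}(x_{lit}^\top z-b)^2\ge cN_l(\|z\|^2+b^2)\quad\text{for all }z,\ b\text{ and }|A|\ge\pi N_l.\tag{C.3}$$
Taking $b=0$ and using $\|x_{lit}\|\le L$ gives (A.3).

*Step 2: autoregressive coordinates.* Denote this part of $\Delta$ by $\Delta^{\rm ar}$. The matrices $I,\mathbb W_1,\dots,\mathbb W_q$ have disjoint supports, and each of their rows has squared norm at least $1/L$. The matrix $M$ of Lemma 4 contains $T-1$ blocks equal to $B_\Delta$. Therefore
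$$\rho^2(\Delta)\ge\sigma^2(T-1)\|B_\Delta\|_F^2\ge cT\|\Delta^{\rm ar}\|_F^2 .$$

*Step 3: covariate coordinates.* Stability and bounded covariates give $\|E(y_t\mid X)\|_{\max}\le C$. Since $\mu_t=B_\Delta E(y_{t-1}\mid X)+c_{\Delta,t}$, Step 2 implies
$$\sum_t\|c_{\Delta,t}\|^2\le2\|\mu\|^2+CT\|\Delta^{\rm ar}\|_F^2\le C\rho^2(\Delta).$$
Let $z_{li}$ be the covariate coefficient of node $(l,i)$ in $\Delta$, and let $b_{lt}$ be the average of $x_{lit}^\top z_{li}$ over $i$. Centered main effects of different modes are orthogonal, so
$$\|c_{\Delta,t}\|^2\ge\sum_lN_{-l}\sum_i(x_{lit}^\top z_{li}-b_{lt})^2 .$$
The vector $z_{li}$ is constant on $A_{l1}$. Hence (C.3) gives $N_lb_{lt}^2\le C\sum_i(x_{lit}^\top z_{li}-b_{lt})^2$. It follows that
$$\sum_lN_{-l}\sum_iz_{li}^\top H_{li}z_{li}\le C\sum_t\|c_{\Delta,t}\|^2\le C\rho^2(\Delta).$$
Adding the bound of Step 2 completes the proof. ∎
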